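# Common Solutions of Disjoint Combinations of Variational Inclusions: A Prime Power Dichotomy for Diagonal Affine Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many variational inclusions $0\in A_ix+Mx$ in $\mathbb R^d$ are needed before $r$ convex combinations of them, formed from pairwise disjoint groups, can be given a common solution. Here $M$ is maximal monotone, the $A_i$ are inverse strongly monotone, and each single inclusion has a nonempty bounded solution set. For $A_ix=x-p_i$ and $M=0$, Tverberg's theorem gives the answer $(r-1)(d+1)+1$ for every $r$. We show that this number remains correct in all dimensions if and only if $r$ is a prime power. Our main result is that, for every other $r$, it fails in all large dimensions by an amount proportional to $d$. This happens already for $M=0$ and affine mappings whose matrices differ from the identity in at most one diagonal entry, by an arbitrarily small amount. Consequently, the topological Tverberg conjecture has counterexamples in which every coordinate is a quotient of two linear forms. For the full nonlinear class and $r$ not a prime power, the required number is asymptotic to $rd$ as $d\to\infty$.

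**Keywords:** combination of variational inclusions; inverse strongly monotone mapping; Tverberg's theorem; linear-fractional map

**MSC:** 47H05; 47J22; 52A35; 55S91

## 1. Introduction

In what follows, $H=\mathbb R^d$ with the Euclidean inner product, $d\ge1$, and $r\ge2$ is an integer. The simplex of weights with $N$ vertices is
$$\Delta_N=\Big\{a\in\mathbb R^N: a_i\ge0,\ \sum_{i=1}^N a_i=1\Big\}.$$
The compact set of all $(a^1,\dots,a^r)\in(\Delta_N)^r$ with pairwise disjoint supports is denoted by $X_{N,r}$.

A mapping $B:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2\quad\text{for all }x,y\in H.$$
For a maximal monotone $M:H\to2^H$, put $VI(H,B,M)=\{x:0\in Bx+Mx\}$.

Khuangsatung and Kangtunyakarn [2] studied the combined inclusion
$$0\in\sum_{i=1}^Na_iA_ix+Mx \tag{1}$$
for inverse strongly monotone $A_1,\dots,A_N$. For positive weights they obtained the identity
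$$VI\Big(H,\sum_{i=1}^Na_iA_i,M\Big)=\bigcap_{i=1}^NVI(H,A_i,M), \tag{2}$$
provided that the right side is nonempty; see also [1, Lemma 5]. Chaloemyotphong and Kangtunyakarn [1] linked two inclusions of the form (1) by a linear operator, in the manner of Moudafi [3]. They applied a Halpern iteration to this split combination problem, again assuming that a solution exists.

In both works the weights are fixed and consistency is a hypothesis. We ask whether consistency can instead be *produced* by choosing the weights, once there are enough mappings. The combinations must use disjoint groups of mappings, since otherwise one could take them all equal.

**Definition 1.** *A family $(A_1,\dots,A_N;M)$ on $H$ is* admissible *if $M$ is maximal monotone, each $A_i$ is inverse strongly monotone, and each $VI(H,A_i,M)$ is nonempty and bounded. A family is* $r$-splittable *if there is $(a^1,\dots,a^r)\in X_{N,r}$ with*
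$$\bigcap_{j=1}^rVI\Big(H,\sum_{i=1}^Na_i^jA_i,M\Big)\ne\emptyset. \tag{3}$$
*We write $\nu_r(d)$ for the least $N$ such that every admissible family of $N$ mappings on $\mathbb R^d$ is $r$-splittable.*

If $A_ix=x-p_i$ and $M=0$, the solution of (1) is $\sum a_ip_i$. In this case Tverberg's theorem [4] says that $(r-1)(d+1)+1$ mappings suffice, for every $r$.

In general the solution depends nonlinearly on the weights. For prime powers $r$, Tverberg's theorem extends to all continuous maps $\Delta_N\to\mathbb R^d$ [5–7]. For other $r$ this extension, the topological Tverberg conjecture, is false [8–11]. Avvakumov, Karasev and Skopenkov [12] gave counterexamples with $(r-1+\frac1{r+1})d+O(r)$ vertices. These examples come from an $r$-fold Whitney trick, and they do not answer our question, because a solution map of (1) is very special. All its fibers are convex. If $M=0$ and the $A_i$ are affine with positive diagonal matrices, each of its coordinates is just a quotient of two linear forms.

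Our results are the following.

(i) If $r$ is not a prime power, there is $d_0=d_0(r)$ such that $(r-1)(d+1)+\lfloor d/d_0\rfloor$ diagonal affine mappings, with $M=0$, need not be $r$-splittable. Their matrices can be arbitrarily close to the identity (Theorem 1).

(ii) We have $\nu_r(d)=(r-1)(d+1)+1$ if $r$ is a prime power. For every other $r$, we have $(r-o(1))d\le\nu_r(d)\le r(d+1)$ as $d\to\infty$ (Theorem 2).

(iii) Tverberg's theorem extends to maps with linear-fractional coordinates, in all dimensions, exactly when $r$ is a prime power (Corollary 2). To our knowledge, no counterexample of this form was known.

(iv) Examples show that Theorem 2 fails if boundedness is dropped, or if inverse strong monotonicity is weakened to monotonicity and Lipschitz continuity.

Our counterexamples use an equivariant map from [12], but no Whitney trick. The upper bound $r(d+1)$ was conjectured for arbitrary continuous maps in [10, Conjecture 5.5] and is the main statement of the preprint [13]. Our proof for admissible families is independent of [13].

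## 2. Preliminaries

We start with three known results.

**Lemma 1** ([5–7]). *Let $r$ be a prime power, $N\ge(r-1)(d+1)+1$, and let $F:\Delta_N\to\mathbb R^d$ be continuous. Then $F(a^1)=\dots=F(a^r)$ for some $(a^1,\dots,a^r)\in X_{N,r}$.*

**Lemma 2** ([12]). *Let $2\le t\le n$, where $t$ is not a prime power. There is a continuous map*
$$\psi^t:X_{n,t}\to(\mathbb R^2)^t\setminus\{(y,\dots,y):y\in\mathbb R^2\}$$
*that commutes with all permutations of the $t$ factors.*

In [12] this is proved with $X_{n,t}$ replaced by any complex carrying a free piecewise linear action of the symmetric group.

**Lemma 3** ([14]; [15, Corollary 12.38]). *Let $M$ be maximal monotone on $\mathbb R^d$, and let $B:\mathbb R^d\to\mathbb R^d$ be continuous and monotone. Then $B+M$ is maximal monotone, and $B+M+\varepsilon I$ has exactly one zero for each $\varepsilon>0$. If $VI(H,B,M)$ is nonempty and bounded, then $0$ is an interior point of the range of $B+M$.*

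The next two lemmas are used only for the upper bounds. The estimate in the first is of the type introduced by Brezis and Haraux [16].

**Lemma 4.** *Let $(A_1,\dots,A_N;M)$ be admissible. For $0<\varepsilon\le1$ and $a\in\Delta_N$, let $x_\varepsilon(a)$ be the zero of $\sum a_iA_i+M+\varepsilon I$. Then $x_\varepsilon$ is continuous on $\Delta_N$, and $\sup_{\varepsilon,a}\|x_\varepsilon(a)\|<\infty$.*

**Proof.** Monotonicity gives
$$\varepsilon\|x_\varepsilon(a)-x_\varepsilon(b)\|\le\Big\|\sum_i(a_i-b_i)A_ix_\varepsilon(a)\Big\|,$$
which proves continuity.

Let $e$ be a coordinate vector or its negative. By Lemma 3, there are $\delta>0$ and points $z_i$ with $\delta e-A_iz_i\in Mz_i$. Put $x=x_\varepsilon(a)$ and $\bar z=\sum a_iz_i$. Apply the monotonicity of $M$ to $x$ and $z_i$, multiply by $a_i$, and add. If $A_i$ is $\alpha_i$-inverse strongly monotone, this gives
$$
\begin{aligned}
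\langle\delta e+\varepsilon x,x-\bar z\rangle
&\le\sum_ia_i\big[-\langle A_ix-A_iz_i,x-z_i\rangle+\langle A_ix,\bar z-z_i\rangle\big]\\
&\le\sum_ia_i\big[-\alpha_i\|A_ix-A_iz_i\|^2+\|A_ix\|\,\|\bar z-z_i\|\big].
\end{aligned}
$$
The last expression is bounded above independently of $a$ and $x$. Also $\varepsilon\langle x,x-\bar z\rangle\ge-\|\bar z\|^2/4$. Hence $\langle e,x\rangle$ is uniformly bounded above, for each of the $2d$ choices of $e$. □

Let $J$ be the set of nonnegative $N\times r$ matrices with total sum $1$ and at most one nonzero entry in each row. As a simplicial complex, $J$ is the join of $N$ sets of $r$ points. Recall that a join of $h$ nonempty finite sets is $(h-2)$-connected.

The following is a parametrized form of Bárány's colorful Carathéodory theorem [17], and the proof builds on his nearest point argument. Related connectedness results were obtained by Wdowinski [18]. For the standard facts on order complexes, see [19].

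**Lemma 5.** *Let $P$ be a $d$-dimensional cube and $N\ge m+d+1$. Let $c_{ij}:P\to\mathbb R^m$, for $i\le N$ and $j\le r$, be continuous, with $\sum_jc_{ij}=0$ for each $i$. For every $\varepsilon>0$, there is a continuous $\lambda:P\to J$ with*
$$\Big\|\sum_{i,j}\lambda_{ij}(x)c_{ij}(x)\Big\|<\varepsilon\quad\text{for all }x\in P. \tag{4}$$

**Proof. Step 1.** First consider constant vectors $c_{ij}$, any $m+1$ of which are affinely independent. Suppose that $\|\frac1r\sum_jc_{ij}\|<t$ for each $i$, and put $f(\lambda)=\sum\lambda_{ij}c_{ij}$. We claim that
$$U=\{\lambda\in J:\|f(\lambda)\|<t\}$$
is $(d-1)$-connected.

For a nonempty face $\sigma$ of $J$, let $\rho(\sigma)=\min_\sigma\|f\|$. Let $K$ be the subcomplex of the barycentric subdivision spanned by the faces with $\rho<t$. Add the remaining faces one at a time, in order of increasing $\rho$, breaking ties by increasing size. Adding $\sigma$ attaches a cone over the order complex $L$ of the faces already present that are comparable with $\sigma$.

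Let $y$ be the point of least norm in $f(\sigma)$, so $\|y\|\ge t$. A convex representation of $y$ by vertices of $\sigma$ can use only vectors on the hyperplane $\langle\cdot,y\rangle=\|y\|^2$. By affine independence, this representation is unique, and its support $\kappa$ has at most $m$ vertices. The proper subfaces of $\sigma$ already present are exactly those containing $\kappa$. Thus $L$ is a cone with apex $\kappa$ if $\kappa\ne\sigma$.

If $\kappa=\sigma$, the vertices of $L$ are the faces $\tau\supset\sigma$ that meet
$$D=\{(i,j):\langle c_{ij},y\rangle<\|y\|^2\}.$$
The order-preserving retraction $\tau\mapsto\sigma\cup(\tau\cap D)\subseteq\tau$ shows that $L$ is homotopy equivalent to the join of the parts of $D$ in the rows not used by $\sigma$. There are at least $N-m\ge d+1$ such rows. Each meets $D$, because $\frac1r\sum_j\langle c_{ij},y\rangle<t\|y\|\le\|y\|^2$.

In both cases $L$ is $(d-1)$-connected, so no step changes $\pi_0,\dots,\pi_{d-1}$. Since $J$ is $(N-2)$-connected, $K$ is $(d-1)$-connected.

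Send each vertex $\sigma$ of $K$ to a point of the convex set $\sigma\cap U$, and extend linearly to a map $g:K\to U$. Define $g':U\to K$ as follows: write $\lambda$ in the barycentric subdivision, discard the vertices outside $K$, and renormalize. This is possible because the smallest face $\sigma$ containing $\lambda$ is a vertex of $K$ and has positive coefficient. Both $\lambda$ and $g(g'(\lambda))$ lie in $\sigma\cap U$. Hence $g\circ g'$ is homotopic to the identity, and the claim follows.

**Step 2.** Put $\delta=\varepsilon/(2d+2)$. Triangulate $P$ so finely that, on each simplex $S$, the functions $c_{ij}$ differ by less than $\delta$ from constants $c_{ij}^S$ in general position. We construct $\lambda$ on the $h$-skeleton so that the left side of (4) is less than $(2h+2)\delta$.

For a vertex, use Step 1 with $t=\delta$. For an $h$-simplex $S$ with $1\le h\le d$, the map already built sends $\partial S$ into the set $U$ determined by $c^S$ and $t=(2h+1)\delta$. By Step 1 it extends to a map $S\to U$, and this extension satisfies the required bound. □

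The next lemma underlies both of our constructions. It gives a vector-valued measure on $n$ points, depending on $w$, for which no subset carries exactly $1/r$ of the total. The number of components can be much smaller than $n$.

**Lemma 6.** *Suppose that $r$ is not a prime power. Let $1\le k\le n$ and $c\ge\lceil n/k\rceil+4^{k^2}$ be integers, and put $E=\{r-1,-1\}^n$. There are polynomial maps $\xi_1,\dots,\xi_n:\mathbb R^n\to\mathbb R^c$, homogeneous of a common degree, such that*
$$\sum_{i=1}^ns_iw_i\xi_i(w)\ne0\quad\text{for all }s\in E,\ w\in\mathbb R_+^n\setminus\{0\}. \tag{5}$$

**Proof.** It suffices to find continuous maps satisfying (5) on $\Delta_n$. Indeed, by compactness (5) survives a sufficiently good polynomial approximation. Multiplying monomials by powers of $\sum w_i$ then makes all degrees equal.

**Step 1. Generic linear equations.** Put $c_0=\lceil n/k\rceil$. Given $\ell_1,\dots,\ell_n\in\mathbb R^{c_0}$ and $w\in\Delta_n$, let $I(w)$ be the support of $w$, and define
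$$E(w)=\Big\{s\in E:\sum_is_iw_i\ell_i=0\Big\},\qquad V(w)=\operatorname{span}\{s|_{I(w)}:s\in E(w)\}.$$
We choose the $\ell_i$ so that any $c_0$ of them are linearly independent and
$$\dim V(w)\le k-1\quad\text{for all }w\in\Delta_n. \tag{6}$$

Almost every choice has both properties. For (6), fix a set $I$ and vectors $s^1,\dots,s^k\in E$ whose restrictions to $I$ are independent. For each $w$ with support $I$, the equations $\sum_is_i^hw_i\ell_i=0$, $1\le h\le k$, impose $kc_0\ge n$ independent linear conditions on $\ell=(\ell_i)$. The pairs $(w,\ell)$ satisfying them form a smooth manifold of dimension at most $(|I|-1)+nc_0-n<nc_0$. Its projection to the $\ell$-space has measure zero, and there are only finitely many choices of $I,s^1,\dots,s^k$.

Call $i,i'\in I(w)$ equivalent if $v_i=v_{i'}$ for all $v\in V(w)$. Let $T_0(w)$ be the set of equivalence classes. Since $V(w)$ has a basis of vectors with entries in $\{r-1,-1\}$, (6) gives $|T_0(w)|\le2^{k-1}$. For a class $\tau$, let $w_\tau\in\mathbb R^n$ agree with $w$ on $\tau$ and vanish elsewhere.

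**Step 2. Selecting a number of classes not divisible by $r$.** Start with $T=T_0(w)$, and repeat the following as long as $r$ divides $t=|T|$.

Such a $t$ is not a prime power. Apply the map $\psi^t$ of Lemma 2 to the vectors $w_\tau/\|w_\tau\|_1$, $\tau\in T$. By equivariance, this gives a nonconstant function $T\to\mathbb R^2$ that does not depend on the ordering of $T$. Let $T'$ be the set where its first coordinate is largest. Let $T''$ be the subset of $T'$ where its second coordinate is largest. Then $\emptyset\ne T''\ne T$. Replace $T$ by $T''$ if $|T''|\le t/2$, and by $T\setminus T''$ otherwise.

Each round at least halves $|T|$. After at most $k-1$ rounds we reach a set $R(w)\subseteq T_0(w)$ with $r\nmid|R(w)|$. Put
$$\zeta(w)=\sum_{\tau\in R(w)}\frac{w_\tau}{\|w_\tau\|^2}.$$
Each $s\in E(w)$ has a constant value $s_\tau\equiv-1\pmod r$ on each class $\tau$. Therefore
$$\sum_is_iw_i\zeta_i(w)=\sum_{\tau\in R(w)}s_\tau\in\mathbb Z\setminus\{0\}\quad\text{for all }s\in E(w). \tag{7}$$

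**Step 3. Continuity on a bounded number of sets.** The *type* of $w$ consists of the numbers
$$\lceil|I(w)|/c_0\rceil,\qquad\dim V(w),\qquad|T_0(w)|,$$
followed by the pairs $(|T'|,|T''|)$ from the successive rounds. The earlier entries determine whether another round takes place. So the number of types is at most
$$k^2\,2^{k-1}\,4^{(k-1)^2}\le4^{k^2}.$$
We show that $\zeta$ is continuous on each set $\Sigma$ of points of one type.

Let $w^p\to w$ in $\Sigma$. For large $p$ we have $I(w)\subseteq I(w^p)$ and $E(w^p)\subseteq E(w)$. Hence restriction to $I(w)$ maps $V(w^p)$ into $V(w)$. The first entry of the type gives $|I(w^p)\setminus I(w)|<c_0$. Every $v\in V(w^p)$ satisfies $\sum_iv_iw_i^p\ell_i=0$. If $v$ vanishes on $I(w)$, the independence of any $c_0$ of the $\ell_i$ therefore forces $v=0$. Thus restriction is injective, and it is bijective by the second entry of the type.

It follows that the two equivalence relations agree on $I(w)$. They have equally many classes, so $\tau\mapsto\tau\cap I(w)$ is a bijection $T_0(w^p)\to T_0(w)$. Identify the classes in this way. Then $w^p_\tau\to w_\tau$ for each class $\tau$, because the coordinates outside $I(w)$ tend to zero.

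Now compare the rounds for $w^p$ and $w$. Suppose that their current sets $T$ agree for large $p$. By continuity of $\psi^t$, the set $T'$ for $w^p$ is eventually contained in the set $T'$ for $w$. They have the same size, so they are equal. The same argument then applies to $T''$. By induction, $R(w^p)=R(w)$ for large $p$, and $\zeta(w^p)\to\zeta(w)$.

**Step 4. Extension.** Fix $\Sigma$. For each $u\in\Sigma$, choose a relatively open neighborhood $U_u\subseteq\Delta_n$ such that $\|\zeta-\zeta(u)\|<1/r$ on $U_u\cap\Sigma$. Let $(\varphi_u)$ be a locally finite partition of unity on $U=\bigcup U_u$, subordinate to this cover, and put $\tilde\zeta=\sum_u\varphi_u\,\zeta(u)$.

On $\Sigma$ we have $\|\tilde\zeta-\zeta\|<1/r$. Since $\|(s_iw_i)_i\|\le r-1$, (7) gives $\sum_is_iw_i\tilde\zeta_i(w)\ne0$ for $w\in\Sigma$ and $s\in E(w)$. The same holds for
$$\eta^\Sigma(w)=\frac{\min\{1,\operatorname{dist}(w,\Delta_n\setminus U)\}}{1+\|\tilde\zeta(w)\|}\,\tilde\zeta(w),$$
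where $\operatorname{dist}(w,\emptyset)=\infty$. This map extends continuously by zero to $\Delta_n$.

Finally, put $\xi_i(w)=\big(\ell_i,(\eta_i^\Sigma(w))_\Sigma\big)$, padded with zeros to length $c$. If $s\notin E(w)$, the first $c_0$ coordinates give (5). If $s\in E(w)$, the coordinate belonging to the type of $w$ gives (5). □

For a nonnegative $n\times r$ matrix $z$, define
$$w_i(z)=\sum_{l=1}^rz_{il},\qquad g(z)=\sum_{i=1}^nz_{i1}\,\xi_i(w(z)). \tag{8}$$
The use of row sums below is the device of equal barycentric coordinates from [20,21].

**Lemma 7.** *Let the $\xi_i$ be as in Lemma 6. Let $z^1,\dots,z^r$ be nonnegative $n\times r$ matrices with pairwise disjoint supports. If $(w(z^j),g(z^j))$ is independent of $j$, then $z^1=\dots=z^r=0$.*

**Proof.** Write $w=w(z^j)$. If $w_i>0$, each of the $r$ matrices has a positive entry among the $r$ positions of row $i$. By disjointness, each has exactly one, and every position is used. Hence, for every $i$,
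$$z_{i1}^j\in\{0,w_i\},\qquad\sum_jz_{i1}^j=w_i.$$
In particular, $rz_{i1}^1-w_i=s_iw_i$ for some $s\in E$. Then
$$0=rg(z^1)-\sum_jg(z^j)=\sum_is_iw_i\xi_i(w),$$
and (5) forces $w=0$. □

## 3. Main Result

We now replace the polynomial map (8) by a map with linear-fractional coordinates. Each multiplication will cost one new dimension and supply $r-1$ new mappings, which is exactly the ratio in Tverberg's theorem. Evaluating polynomials through a chain of geometric constraints is in the spirit of the von Staudt constructions behind Mnëv's universality theorem [22]. Forcing such constraints by the pigeonhole principle follows the idea of [21].

**Theorem 1.** *Suppose that $r$ is not a prime power. There is an integer $d_0=d_0(r)$ with the following property. For every $d\ge1$ and $\varepsilon>0$, there are*
$$N=(r-1)(d+1)+\lfloor d/d_0\rfloor$$
*mappings $A_ix=Q_ix-p_i$ on $\mathbb R^d$ such that:*

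(i) *each $Q_i$ is either $I$ or $I+\varepsilon e_ke_k^{\mathsf T}$ for some coordinate vector $e_k$;*

(ii) *the family $(A_1,\dots,A_N;0)$ is admissible and is not $r$-splittable.*

**Proof.** Apply Lemma 6 with $k=r$, $n=r^24^{r^2}$ and $c=(r+1)4^{r^2}$. Then
$$n-(r-1)c\ge1. \tag{9}$$
Let $D$ be the common degree of the $\xi_i$. Expand the map $g$ of (8) as a finite sum
$$g(z)=\sum_\mu\gamma_\mu\,z_{i(\mu,0),1}\,w_{i(\mu,1)}\cdots w_{i(\mu,D)},\qquad\gamma_\mu\in\mathbb R^c. \tag{10}$$
We construct a map $F$ on a simplex. The barycentric coordinates of this simplex are called *variables*.

**Step 1. One block.** A *register* is a set of $r-1$ variables, and its *value* $t$ is their sum. Among $r$ points with pairwise disjoint supports, at least one uses no variable of a given register. Thus, for any such points,
$$\min_{1\le j\le r}t(a^j)=0. \tag{11}$$

A *block* has $rn$ variables $z_{il}$. For each $\mu$ and each $h=0,\dots,D$, it also has a register of new variables, with value $t_{\mu,h}$. The block contributes the following coordinates to $F$:
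$$w_i=\sum_lz_{il}\qquad(1\le i\le n), \tag{12}$$
$$t_{\mu,0}-z_{i(\mu,0),1}\qquad(\text{all }\mu), \tag{13}$$
$$\frac{w_{i(\mu,h)}+\varepsilon t_{\mu,h}}{1+\varepsilon t_{\mu,h-1}}\qquad(\text{all }\mu,\ 1\le h\le D), \tag{14}$$
$$\sum_\mu\gamma_\mu t_{\mu,D}\in\mathbb R^c. \tag{15}$$
If there are $m$ registers, the block has $d_0=n+m+c$ coordinates and $rn+(r-1)m$ variables. By (9), it has at least $(r-1)d_0+1$ variables. The number $d_0$ does not depend on $\varepsilon$.

**Step 2. A coincidence forces the block to vanish.** Let $a^1,\dots,a^r$ have pairwise disjoint supports, and suppose that each of (12)–(15) takes the same value at all of them. A superscript $j$ denotes evaluation at $a^j$. By (12), the vector $w$ does not depend on $j$.

Let $\rho$ be the common value of (13), so that $t_{\mu,0}^j=z_{i(\mu,0),1}^j+\rho$. Take the minimum over $j$. By (11) and disjointness, $\rho=0$. Hence
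$$t_{\mu,0}^j=z_{i(\mu,0),1}^j. \tag{16}$$

Next let $\rho$ be the common value of a coordinate (14). Then $\rho\ge0$ and
$$\varepsilon t_{\mu,h}^j=\rho-w_{i(\mu,h)}+\rho\,\varepsilon t_{\mu,h-1}^j.$$
Take the minimum over $j$ and apply (11) to both registers. This gives $\rho=w_{i(\mu,h)}$, and therefore
$$t_{\mu,h}^j=w_{i(\mu,h)}\,t_{\mu,h-1}^j. \tag{17}$$

By (10), (16) and (17), the value of (15) at $a^j$ is $g(z^j)$. Lemma 7 now gives $z^j=0$ for all $j$. By (16) and (17), all register values vanish too. So every variable of the block is zero at every $a^j$.

**Step 3. Assembling the map.** Take $b=\lfloor d/d_0\rfloor$ blocks with disjoint sets of variables. For each of the remaining $d-bd_0$ coordinates, take a new register and use its value as that coordinate. Add one last register, which occurs in no coordinate. This defines $F:\Delta_{N'}\to\mathbb R^d$, where
$$N'\ge b\big((r-1)d_0+1\big)+(r-1)(d-bd_0+1)=(r-1)(d+1)+b.$$

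Suppose that $F(a^1)=\dots=F(a^r)$ for some $(a^1,\dots,a^r)\in X_{N',r}$. All block variables vanish by Step 2. The $d-bd_0$ additional registers vanish by (11). Thus the $r$ disjoint nonempty supports lie in the last register, which has only $r-1$ variables. This is a contradiction.

**Step 4. The mappings.** Since $\sum_va_v=1$ on the simplex, every coordinate of $F$ can be written as
$$F_k(a)=\frac{\sum_vp_{vk}a_v}{\sum_vq_{vk}a_v},\qquad q_{vk}\in\{1,1+\varepsilon\}.$$
Here $q_{vk}=1+\varepsilon$ only if $F_k$ has the form (14) and $v$ belongs to the register in its denominator. For each $v$, this happens for at most one $k$.

Put $Q_v=\operatorname{diag}(q_{v1},\dots,q_{vd})$, $p_v=(p_{v1},\dots,p_{vd})$ and $A_vx=Q_vx-p_v$. Each $A_v$ is $(1+\varepsilon)^{-1}$-inverse strongly monotone and has exactly one zero. Moreover, $\sum_va_vA_vx=0$ if and only if $x=F(a)$. By Step 3 the family is not $r$-splittable. This remains true after discarding $N'-N$ of its members. □

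**Remark 1.** For $\varepsilon=0$, Tverberg's theorem applies to every choice of the $p_i$. Theorem 1 shows that, when $r$ is not a prime power, its conclusion is lost for every $\varepsilon>0$ in the fixed dimension $d_0$. Our $d_0$ is very large, and we have not computed it.

We now determine the growth of $\nu_r(d)$ for the whole admissible class.

**Theorem 2.** *Let $r\ge2$ and $d\ge1$.*

(i) *If $r$ is a prime power, then $\nu_r(d)=(r-1)(d+1)+1$.*

(ii) *For every $r$, we have $\nu_r(d)\le r(d+1)$.*

(iii) *If $r$ is not a prime power and $d\ge2$, then $\nu_r(d)\ge rd\,(1-C/\sqrt{\log d})$, where $C$ is an absolute constant.*

*In particular, $\lim_{d\to\infty}\nu_r(d)/d$ equals $r-1$ if $r$ is a prime power, and equals $r$ otherwise.*

**Proof. Step 1.** We prove (i). Take an admissible family with $N=(r-1)(d+1)+1$. For each $\varepsilon\in(0,1]$, Lemma 1 gives a tuple in $X_{N,r}$ on which $x_\varepsilon$ is constant. By Lemma 4, these tuples and their common values converge along a sequence $\varepsilon\to0$. The graph of $M$ is closed and the $A_i$ are continuous, so the limit satisfies (3).

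For the lower bound, take $M=0$ and $r-1$ copies of $x\mapsto x-p$ for each $p\in\{0,e_1,\dots,e_d\}$. A common solution would have a positive barycentric coordinate at some vertex $p$ of this simplex. All $r$ groups would then need a copy of that mapping, which is impossible.

**Step 2.** We prove (ii) with the tensor construction of Sarkaria [23], in the form given by Bárány and Onn [24]. Take an admissible family with $N=r(d+1)$, and let $P$ be a cube containing all the points $x_\varepsilon(a)$. Choose $v_1,\dots,v_r\in\mathbb R^{r-1}$ whose only linear relation, up to a factor, is $\sum v_j=0$. Put
$$c_{ij}(x)=(A_ix,1)\otimes v_j\in\mathbb R^m,\qquad m=(r-1)(d+1).$$
Since $N=m+d+1$, Lemma 5 gives a continuous $\lambda^\varepsilon:P\to J$ satisfying (4).

For $\lambda\in J$, let $\bar\lambda\in\Delta_N$ be its vector of row sums. By Brouwer's theorem, the map $x\mapsto x_\varepsilon(\overline{\lambda^\varepsilon(x)})$ has a fixed point in $P$. Letting $\varepsilon\to0$ along a suitable sequence, we obtain $x\in P$ and $\lambda\in J$ with
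$$0\in\sum_i\bar\lambda_iA_ix+Mx,\qquad\sum_j\Big(\sum_i\lambda_{ij}(A_ix,1)\Big)\otimes v_j=0.$$
The second relation says that $\sum_i\lambda_{ij}(A_ix,1)$ is independent of $j$. It therefore equals $\frac1r\sum_i\bar\lambda_i(A_ix,1)$. The weights $a_i^j=r\lambda_{ij}$ form a tuple in $X_{N,r}$ and satisfy $\sum_ia_i^jA_ix=\sum_i\bar\lambda_iA_ix$. This proves (3).

**Step 3.** We prove (iii). By enlarging $C$, we may assume that $d$ exceeds an absolute constant. Put
$$k=\big\lfloor\tfrac12\sqrt{\log_2d}\big\rfloor,\qquad c=\lceil d/k\rceil+4^{k^2},\qquad n=d-c.$$
Then $4^{k^2}\le\sqrt d$, $c=O(d/\sqrt{\log d})$ and $n\ge k$. Take the maps $\xi_i$ of Lemma 6, and let $\Pi$ be the metric projection onto $\Delta_n$. On $\mathbb R^d=\mathbb R^n\times\mathbb R^c$, define
$$S_{i1}(u,y)=\big(e_i,\delta\xi_i(\Pi u)\big),\qquad S_{il}(u,y)=(e_i,0)\quad(2\le l\le r).$$
For small $\delta>0$, all $S_{il}$ are contractions. Each $A_{il}=I-S_{il}$ is then $\frac12$-inverse strongly monotone and has exactly one zero.

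For $z\in\Delta_{rn}$, the only zero of $\sum z_{il}A_{il}$ is $(w(z),\delta g(z))$. By Lemma 7, this admissible family, with $M=0$, is not $r$-splittable. Hence $\nu_r(d)>rn=r(d-c)$. □

## 4. Application

### 4.1. Split Combination of Variational Inclusions

Theorem 2 supplies the common solution that the identity (2) requires, after the mappings have been regrouped.

**Corollary 1.** *Let $(A_1,\dots,A_N;M)$ be admissible on $\mathbb R^d$. Assume that $N\ge r(d+1)$, or that $r$ is a prime power and $N\ge(r-1)(d+1)+1$. Then there are convex combinations $\bar A_1,\dots,\bar A_r$ of pairwise disjoint groups of the $A_i$ such that*
$$VI\Big(H,\sum_{j=1}^rb_j\bar A_j,M\Big)=\bigcap_{j=1}^rVI(H,\bar A_j,M)\ne\emptyset$$
*for every $b\in\Delta_r$ with positive entries.*

**Proof.** Theorem 2 gives combinations with a common solution. Convex combinations of inverse strongly monotone mappings are inverse strongly monotone, so (2) applies. □

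For $r=2$, any admissible family of $d+2$ mappings thus contains two disjoint groups for which, with suitable weights, the split combination problem of [1] is consistent. Here both spaces are $\mathbb R^d$, the linking operator is the identity, and both multivalued operators equal $M$.

### 4.2. Linear-Fractional Maps and Separable Quadratic Minimization

Call $F:\Delta_N\to\mathbb R^d$ *coordinatewise linear-fractional* if each coordinate is a quotient of two linear forms, with denominator positive on $\Delta_N$. If all the denominators agree, a rescaling of the weights makes $F$ affine, and Tverberg's theorem holds for every $r$. With different denominators the answer changes.

**Corollary 2.** *For $r\ge2$, the following are equivalent, where $N=(r-1)(d+1)+1$.*

(i) *$r$ is a prime power.*

(ii) *For every $d$, every coordinatewise linear-fractional map $\Delta_N\to\mathbb R^d$ takes the same value at some $r$ points with pairwise disjoint supports.*

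(iii) *For every $d$ and any $N$ functions $f_i(x)=\sum_{k=1}^dq_{ik}(x_k-u_{ik})^2$ with all $q_{ik}>0$, there are $r$ convex combinations of pairwise disjoint groups of the $f_i$ with the same minimizer.*

**Proof.** The minimizer of $\sum a_if_i$ has coordinates $\sum_ia_iq_{ik}u_{ik}/\sum_ia_iq_{ik}$, and every coordinatewise linear-fractional map has this form. So (ii) and (iii) are equivalent. Lemma 1 shows that (i) implies (ii). If (i) fails, Theorem 1 with $d=d_0$ gives a counterexample to (ii). □

## 5. Examples

The first example illustrates Theorem 2. The other two show what happens when admissibility is weakened. In all three, $M=0$.

**Example 1.** Let $d=1$, $r=3$ and $A_ix=ix-i^2$ for $i=1,\dots,5$. No two of these mappings have a common zero. Nevertheless,
$$A_3x=3(x-3),\qquad\tfrac23A_2x+\tfrac13A_4x=\tfrac83(x-3),\qquad\tfrac56A_1x+\tfrac16A_5x=\tfrac53(x-3).$$
So the family is $3$-splittable, in agreement with $\nu_3(1)=5$.

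**Example 2.** *Without boundedness, no number of mappings suffices.* In $\mathbb R^3$, consider the pairwise disjoint closed convex sets
$$C_i=\{(s,is,u):s>0,\ su\ge1\},\qquad i=1,\dots,N.$$
Let $P_{C_i}$ be the metric projection onto $C_i$. The mapping $A_i=I-P_{C_i}$ is $1$-inverse strongly monotone, with zero set $C_i$. The zeros of $\sum a_iA_i$ are the minimizers of $\sum a_i\operatorname{dist}(x,C_i)^2$. This function tends to $0$ along $(0,0,u)$ as $u\to\infty$, so it has a minimizer only when a single weight is positive. Since the $C_i$ are disjoint, the family is not $2$-splittable.

**Example 3.** *Monotonicity and Lipschitz continuity do not suffice in Theorem 2(i).* Let $p_1,\dots,p_4$ be the corners of the unit square. Put $\sigma_i=1$ at the left corners and $\sigma_i=-1$ at the right corners. Let $R$ be the rotation through $\pi/2$, and put $A_ix=\sigma_iR(x-p_i)$. Each $A_i$ is monotone and $1$-Lipschitz, with the single zero $p_i$.

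A zero of a combination of at most three of the $A_i$ is an affine combination of the corresponding corners, with coefficients proportional to $a_i\sigma_i$. Disjoint sets of corners have intersecting affine hulls in only two situations. The two diagonals meet at the center, which requires equal signs at a left and a right corner. A corner lies in the affine hull of the other three, which requires opposite signs on one vertical side. Neither sign pattern is available, so these $d+2=4$ mappings are not $2$-splittable.

## 6. Conclusions

(i) For admissible families, $(r-1)(d+1)+1$ mappings guarantee $r$ disjoint combinations with a common solution in every dimension exactly when $r$ is a prime power. The same dichotomy holds for diagonal affine mappings with matrices arbitrarily close to the identity.

(ii) For every other $r$, the number needed for admissible families is asymptotic to $rd$. For admissible diagonal affine families with $M=0$, it exceeds $(r-1)(d+1)+\lfloor d/d_0\rfloor$ and is at most $r(d+1)$.

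(iii) When $r$ is not a prime power, we have not determined the exact value of $\nu_r(d)$, the growth rate for affine families, or the smallest dimension of an affine counterexample.
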